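# SHARP SCORE RECOVERY: THE WORST-CASE ERROR OF CALIBRATED SCORE CONSENSUS VIA SELF-NORMALIZED AGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adversary can change the output of an image quality metric without visibly changing the image. TransDiff estimates the pre-attack score by matching the scores of transformed views to calibrated shift distributions. Its finite-sample guarantee contains an uncontrolled image-mismatch term and gives no recovery radius at the default budget of four views. We strengthen this guarantee without changing the estimator, by measuring errors against the population margin itself. For a fixed image, we prove an inequality that dominates the original term by term under the same hypotheses. It removes the dependence on bank size and reduces the number of views needed for a finite radius to order its square root. For a random image, we eliminate the mismatch term, allowing arbitrary shift laws and arbitrary dependence between transformations. Under a variance bound, we obtain an explicit radius for every bandwidth, sample size and attack budget. Matching lower bounds determine the worst-case error up to constants, outside a constant-factor transition window, once the calibration set has size at least $(\sigma/h)^2$. Here $\sigma$ is the spread of the shifts and $h$ is the bandwidth. For small $h$, the error jumps by a factor of order $\sqrt{\sigma/h}$ across this window.

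## 1 INTRODUCTION

No-reference image quality metrics reduce an image to one number, and small perturbations can move that number a long way. TransDiff (Anonymous, 2026) defends a frozen metric by scoring several transformed copies of the attacked image. It returns the score that best explains these observations, given how each transformation shifts the scores of clean images.

Theorem 1 of that work bounds the population margin of the output by a sum of mismatch, calibration, sampling, attack and optimization errors. It leaves the size of the recovery error open. The margin has no quantitative lower bound, the mismatch has no upper bound, and no example shows which terms are necessary.

The main loss comes from the norm in which errors are measured. When shifts are broad relative to the bandwidth, the agreement curves are flat and the margin is small. Their fluctuations are then small too, but the norm of the smoothing kernel does not register this. We use the population agreement curve as the kernel, so that fluctuations scale with the square root of the margin. Calibration noise need not have finite norm in this space. We control it by counting the candidate scores at which the margin can be small.

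Our contributions are:

- We strengthen the fixed-image guarantee under its original hypotheses (Theorem 1).
- We bound the margin from below for every bank (Proposition 1) and prove a risk bound with no mismatch term and no moment assumption (Theorem 2).
- We determine the worst-case recovery error in two regimes, with matching lower bounds (Theorem 3), and identify the bandwidths at which TransDiff is minimax optimal (Corollary 1).

## 2 RELATED WORK

**Calibrated score recovery.** The closest result is Theorem 1 of Anonymous (2026), restated in Eq. (3). The estimator, the margin and the division into five errors come from that work. So does the observation that a shift shared by all views cannot be removed.

**Minimum-MMD estimation.** With one shift law and independent observations, TransDiff is a minimum maximum mean discrepancy (MMD) location estimator. Briol et al. (2019) give finite-sample bounds for such estimators. Chérief-Abdellatif & Alquier (2022) allow dependence and contamination, and Wolfer & Alquier (2022) obtain variance-aware bounds from a Hilbert-space Bernstein inequality. These analyses use the triangle inequality for a single MMD, whereas TransDiff averages discrepancies to different laws. With exact calibration it is an instance of the second regression estimator of Alquier & Gerber (2024), for which their guarantees are asymptotic. Our bounds are non-asymptotic and cover different, dependent and estimated laws.

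**Location estimation.** Pensia et al. (2019) study modal estimators under heterogeneous noise, and Compton & Valiant (2025) study when two-point rates are attainable. Chao & Dobriban (2023) give minimax rates under Wasserstein perturbations. Jacobs et al. (2026) show that Gaussian MMD behaves like a distance between means as the bandwidth grows. We determine the cost of each finite bandwidth for TransDiff.

**Tools.** Normalizing by averaged squared characteristic functions also occurs in heteroscedastic deconvolution (Delaigle & Meister, 2008). Our counting argument adapts the sumset method of Halász (1977). Our dependence coefficient is a squared maximal correlation (Rényi, 1959).

## 3 METHOD

### 3.1 TARGET AND CALIBRATION

Let $f$ be the metric, $x$ the clean image and $y^*=f(x)$ the target. A bank has $K$ transformations, or *channels*, with positive weights $q_\phi$ summing to one. Write $\Delta_\phi(x)=f(\phi(x))-f(x)$, and let $P_\phi$ be the law of $\Delta_\phi(X)$ for a random clean image $X$. The observations are
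$$a_\phi=f(\phi(x_{\rm adv}))=y^*+\Delta_\phi(x)+t_\phi,$$
where $t_\phi$ is the attack shift. Calibration uses iid clean images $X_1,\dots,X_n$.

### 3.2 AGREEMENT AND RECOVERY

Put $k(u)=e^{-u^2/(2h^2)}$ and $w(u)=\sqrt{2(1-k(u))}\le\min\{\sqrt2,|u|/h\}$. Full-bank inference uses the weights $\pi=q$. Sampled inference takes $\pi$ to be the empirical frequencies of $m$ iid draws from $q$, independent of the images and the attack. The attack may be randomized and may depend on the clean image and the calibration sample. TransDiff returns $\widehat y$ with
$$\widehat S(\widehat y)\ge\sup_v\widehat S(v)-\rho,\qquad \widehat S(v)=\sum_\phi\frac{\pi_\phi}{n}\sum_{j=1}^n k\big(a_\phi-v-\Delta_\phi(X_j)\big).$$
We write $\widehat d=\widehat y-y^*$. Throughout, $c,C>0$ are absolute constants and $c_\delta,C_\delta>0$ depend only on $\delta$. Their values may change between lines.

## 4 WHY RECOVERY WORKS

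### 4.1 POPULATION RECOVERY SIGNAL

Let $Z=\Delta_\phi(X)-\Delta_\phi(X')$, where $\phi\sim q$ and the clean images $X,X'$ are independent. Define
$$G(d)=\mathbb E\,k(Z-d),\qquad g=G(0),\qquad H(d)=g-G(d).$$
Then $H=\sum_\phi q_\phi H_\phi$, where $H_\phi$ is the margin of channel $\phi$ alone.

**Proposition 1** (Quantitative identification)**.**

*(a) If $0,d_1,\dots,d_J$ are pairwise at least $h$ apart, then $\max_iH(d_i)\ge\min\{g/2,\,J^2g^3/512\}$. Moreover, $H(d)\ge c\,g^3\min\{1,d^2/h^2\}$ for all $d$.*

*(b) If $\sum_\phi q_\phi\operatorname{Var}(P_\phi)\le\sigma^2$ and $\kappa=\max\{1,\sigma/h\}$, then*
$$g\ge\frac1{4\kappa},\qquad 1-g\le\frac{\sigma^2}{\kappa^2h^2},\qquad H(d)\ge\frac c\kappa\min\Big\{1,\frac{d^2}{\kappa^2h^2}\Big\}.$$

Part (a) limits both the height and the number of competing modes. Appendix A.2 gives the proof.

### 4.2 IMAGE-SPECIFIC MISMATCH

Let $\nu=\mathcal N(0,h^{-2})$ and let $\psi_\phi$ be the characteristic function of $P_\phi$. Set
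$$A(\omega)=\sum_\phi q_\phi|\psi_\phi(\omega)|^2,\qquad F_x(\omega)=\sum_\phi q_\phi e^{i\omega\Delta_\phi(x)}\overline{\psi_\phi(\omega)}.$$
For $\theta\in[0,1]$, with $0/0=0$, define
$$\|F\|_{(\theta)}^2=\int\frac{|F|^2}{(1-\theta)A+\theta}\,d\nu,\qquad W_\theta(d)^2=2(1-\theta)H(d)+\theta w(d)^2. \tag{1}$$
The mismatch of Anonymous (2026) is $\chi_x=\|F_x-A\|_{(1)}$. Its self-normalized version is $\chi_x^\circ=\|F_x-A\|_{(0)}$.

Mismatch is governed by dependence between channels. Let $\lambda\ge0$ be the least constant such that
$$\operatorname{Var}\Big(\sum_\phi q_\phi u_\phi(\Delta_\phi(X))\Big)\le\lambda\sum_\phi q_\phi\operatorname{Var}\big(u_\phi(\Delta_\phi(X))\big)$$
for all bounded measurable $u_\phi$. Jensen's inequality gives $\lambda\le1$ for every bank, and pairwise independent channels have $\lambda\le\max_\phi q_\phi$. Appendix A.4 shows that
$$\mathbb E\chi_X^2\le\mathbb E(\chi_X^\circ)^2\le\lambda(1-g). \tag{2}$$

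The *noise index* is $\gamma=\lambda$ for full-bank inference and $\gamma=\lambda+(1-\lambda)/m$ for sampled inference. Its reciprocal is an effective number of views.

### 4.3 FROM SIGNAL TO FINITE-SAMPLE RECOVERY

Let $L$ and $M$ bound $|s_\phi'|$ and $|s_\phi''|$ uniformly, where $s_\phi=k*P_\phi$. For $\alpha,\beta\in(0,1)$, put
$$\eta_{n,K}=\frac{1+\sqrt{2\log(K/\alpha)}}{\sqrt n},\qquad \varepsilon_m=\frac{1+\sqrt{2\log(1/\beta)}}{\sqrt m}.$$
For fixed $x$, Anonymous (2026, Theorem 1) proves that with probability at least $1-\alpha-\beta$,
$$H(\widehat d)\le w(\widehat d)(\chi_x+\eta_{n,K}+\varepsilon_m)+\min\{2L,M|\widehat d|\}\sum_\phi q_\phi|t_\phi|+\rho. \tag{3}$$
Letting $|d|\to\infty$ shows that Eq. (3) gives a finite radius only if $g>\sqrt2\,\varepsilon_m$. This requires $m>2/g^2$, and it fails for every bank when $m=4$ and $\beta\le0.9$.

**Theorem 1** (Fixed-image recovery)**.** *Fix $x$, the bank, $q$ and $h$ independently of the calibration sample. Let $\ell=\log(2/\beta)$ and $\theta=\min\{1,2\ell^2/m\}$. With probability at least $1-\alpha-\beta$,*
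$$\boxed{H(\widehat d)\le\min\Big\{w(\widehat d)\chi_x,\sqrt{2H(\widehat d)}\,\chi_x^\circ\Big\}+w(\widehat d)\,\eta_{n,1}+W_\theta(\widehat d)\,\varepsilon_m+T(\widehat d)+\rho,} \tag{4}$$
*where*
$$T(d)=\sum_\phi q_\phi\min\Big\{w(t_\phi)\sqrt{2H_\phi(d)},\ 2L|t_\phi|,\ M|d||t_\phi|\Big\}.$$
*For full-bank inference, the sampling term and $\beta$ are omitted.*

Since $W_\theta\le w$, every term in Eq. (4) is at most its counterpart in Eq. (3). To see the gain, put $\tau_2^2=\sum_\phi q_\phi w(t_\phi)^2$. Then $T\le\tau_2\sqrt{2H}$ and $W_\theta\le\sqrt{2H}+2\ell/\sqrt m$, so
$$H(\widehat d)\le2(\chi_x^\circ+\varepsilon_m+\tau_2)^2+\frac{4\ell\varepsilon_m}{\sqrt m}+2\sqrt2\,\eta_{n,1}+2\rho .$$
Sampling now costs $O(1/m)$ at fixed confidence. The number of views needed for a finite radius therefore drops from order $g^{-2}$ to order $g^{-1}$. The attack term is also bounded: arbitrary corruption of channels of total weight $p$ gives $\tau_2^2\le2p$.

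For a random test image, the mismatch term disappears.

**Theorem 2** (Recovery without a mismatch term)**.** *Let the clean test image be drawn from the calibration population, independently of the calibration sample. Put*
$$\Gamma=\gamma(1-g)\Big(1+\frac1{ng^2}\Big),\qquad\bar\tau=\mathbb E\sum_\phi q_\phi w(t_\phi).$$
*For every bank and all $h,n,m$,*
$$\boxed{\mathbb E H(\widehat d)\le C\,\Gamma+2\sqrt2\,\bar\tau+2\rho.}$$
*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$H(\widehat d)\le\frac C\delta\big(\Gamma+w(\widehat d)\bar\tau\big)+2\rho. \tag{5}$$

Calibration enters through $\gamma/n$, so additional views average out calibration noise as well. With exact calibration, no attack and $\rho=0$, the proof gives $\mathbb EH(\widehat d)\le2\gamma(1-g)$. For a single law and independent views, this is the expectation form of the variance-aware bound of Wolfer & Alquier (2022).

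If $\rho=0$ and $\Gamma+\bar\tau\le c_\delta g^3$, Proposition 1(a) turns Eq. (5) into
$$|\widehat d|\le C_\delta\, h\Big(\sqrt{\Gamma/g^3}+\bar\tau/g^3\Big).$$
Sharp modes keep $g$ large, so they permit accurate recovery even when the shifts have infinite variance.

## 5 HOW LARGE CAN THE ERROR BE?

### 5.1 TWO REGIMES

An *instance* consists of a metric, an image population, a weighted bank, an inference mode (full bank or any $m$) and an attack. For $\sigma,\tau\ge0$ and $\gamma\in(0,1]$, let $\mathcal I(\sigma,\gamma,\tau)$ be the class of instances with noise index at most $\gamma$ and
$$\sum_\phi q_\phi\operatorname{Var}(P_\phi)\le\sigma^2,\qquad\sum_\phi q_\phi|t_\phi|\le\tau .$$
The test image is random, as in Theorem 2, and $\rho=0$. Define
$$\kappa=\max\{1,\sigma/h\},\qquad\gamma_n=\gamma(1+\kappa^2/n),\qquad\Lambda=\kappa(\gamma_n+\tau/h),$$
$$\boxed{r_{\rm loc}=\sigma\sqrt{\kappa\gamma_n}+\min\big\{\kappa^3\tau,\sqrt{\kappa^3h\tau}\big\},\qquad r_{\rm glob}=\sigma\sqrt\kappa+\tau\Big(\kappa+\frac\tau h\Big).}$$

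**Theorem 3** (Worst-case recovery error)**.**

*(a) For every instance in $\mathcal I(\sigma,\gamma,\tau)$, all $h,n$ and all $\delta\in(0,1)$, we have $|\widehat d|\le C_\delta r_{\rm glob}$ with probability at least $1-\delta$. If $\Lambda\le c_\delta$, the same holds with $r_{\rm loc}$ in place of $r_{\rm glob}$.*

*(b) There is an absolute constant $C_1$ with the following property. For all parameters with $n\ge\kappa^2$, some instance in the class satisfies, with probability at least $c$,*
$$|\widehat d|\ge c\,r_{\rm loc}\quad\text{if }\Lambda\le C_1,\qquad\qquad|\widehat d|\ge c\,r_{\rm glob}\quad\text{if }\Lambda>C_1.$$

*(c) For every $n$, if $\kappa^3\gamma_n\le1$, some unattacked instance in the class has $|\widehat d|\ge c\,\sigma\sqrt{\kappa\gamma_n}$ with probability at least $c$.*

Fix a small $\delta$ and let $n\ge\kappa^2$. The worst-case $(1-\delta)$-quantile of the error has order $r_{\rm loc}$ for $\Lambda\le c_\delta$ and order $r_{\rm glob}$ for $\Lambda>C_1$. When $\kappa$ is large and $\Lambda$ is of constant order, these radii have orders $\sigma$ and $\sigma\sqrt\kappa$. A constant-factor change in the effective number of views or in the attack budget can thus multiply the error by $\sqrt{\sigma/h}$.

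Part (c) shows that order $\kappa^2$ calibration images are also necessary to match exact calibration in the worst case.

### 5.2 WHAT DOES THE BANDWIDTH COST?

**Corollary 1** (Optimal bandwidths)**.** *Let $r_*=\sigma\sqrt\gamma+\tau$.*

*(a) Every rule based on the calibration shifts and transformed scores has error at least $cr_*$, with probability at least $c$, on some instance in $\mathcal I(\sigma,\gamma,\tau)$.*

*(b) If $h\ge\sigma+\tau$, TransDiff has error at most $C_\delta r_*$ with probability at least $1-\delta$, for every such instance and every $n\ge1$.*

*(c) If $n\ge\kappa^2$, TransDiff has error at least $c\sqrt{(\sigma+\tau)/h}\;r_*$, with probability at least $c$, on some such instance.*

## 6 CONCLUSION

Measuring errors against the population margin strengthens the TransDiff guarantee and leads to sharp worst-case rates. A small bandwidth exploits sharp modes when they are present, but minimax optimality under a variance bound requires $h\gtrsim\sigma+\tau$.

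The analysis has limits. Constants are not optimized, and the random-image bounds depend polynomially on $1/\delta$. The transition is located only up to a constant factor. For $n<\kappa^2$, we claim sharpness only as stated in Theorem 3(c). The lower bounds use constructed metrics, so particular quality networks may behave better.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendix A proves the upper bounds, and Appendix B proves the lower bounds and Corollary 1.

## A PROOFS OF THE RECOVERY RESULTS

In both appendices we rescale scores so that $h=1$, and write $S(d)=\widehat S(y^*+d)$.

### A.1 FOURIER REPRESENTATION

We have $k(u)=\int e^{i\omega u}d\nu$, and $A$ is the characteristic function of $Z$. Hence
$$g=\int A\,d\nu,\qquad 2H(d)=\int|e^{i\omega d}-1|^2A\,d\nu,\qquad w(d)^2=\int|e^{i\omega d}-1|^2d\nu .$$
It follows that $2H\le w^2$ and that $\sqrt H$ is subadditive. Also $H(d)>0$ for $d\ne0$, because $A>0$ near zero.

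Define $\mathcal C_d(F)=\int(e^{-i\omega d}-1)F\,d\nu$. Cauchy–Schwarz and Eq. (1) give
$$|\mathcal C_d(F)|\le W_\theta(d)\,\|F\|_{(\theta)}. \tag{6}$$
Let $\widehat\psi_\phi$ be the empirical characteristic function of the calibration shifts, and put
$$\widehat F=\sum_\phi\pi_\phi e^{i\omega(\Delta_\phi(x)+t_\phi)}\overline{\widehat\psi_\phi}.$$
Then $S(d)=\int e^{-i\omega d}\widehat F\,d\nu$ and $\mathcal C_d(A)=-H(d)$. Since $S(\widehat d)\ge S(0)-\rho$,
$$H(\widehat d)\le\mathcal C_{\widehat d}(\widehat F-A)+\rho. \tag{7}$$

### A.2 PROOF OF PROPOSITION 1

(a) Let $u=\max_iH(d_i)>0$ and suppose $u\le g/2$. Put $N=\lfloor\sqrt{g/(2u)}\rfloor\ge1$. Sort the $J+1$ given points as $e_0<\dots<e_J$, and consider
$$je_J+(N-1-j)e_0+e_i,\qquad 0\le j<N,\quad1\le i\le J.$$
In lexicographic order of $(j,i)$, these $NJ$ points increase by at least one at each step. Each is a sum of $N$ of the $e_i$. By subadditivity, each has $H\le N^2u\le g/2$, and so $G\ge g/2$.

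For any 1-separated set of points $p$,
$$\sum_pG(p)=\mathbb E\sum_pk(Z-p)\le2\sum_{j\ge0}e^{-j^2/2}<4.$$
Thus $NJg\le8$. Since $N\ge\frac12\sqrt{g/(2u)}$, we obtain $u\ge J^2g^3/512$.

Taking $J=1$ gives $H(d)\ge g^3/512$ for $|d|\ge1$. For $0<|d|<1$, use $H(d)\ge H(jd)/j^2$ with $j=\lceil1/|d|\rceil\le2/|d|$.

(b) Since $\mathbb EZ^2\le2\sigma^2$, we have $1-g\le\min\{1,\sigma^2\}=\sigma^2/\kappa^2$ and $A(\omega)\ge1-\sigma^2\omega^2$. On $|\omega|\le1/(2\kappa)$, the density of $A\,d\nu$ is therefore at least $\frac34e^{-1/8}/\sqrt{2\pi}>\frac14$. Integrating over this interval gives $g\ge1/(4\kappa)$ and
$$H(d)\ge\frac1{4\kappa}\Big(1-\frac{\sin(d/(2\kappa))}{d/(2\kappa)}\Big)\ge\frac c\kappa\min\{1,d^2/\kappa^2\}.\qquad\square$$

### A.3 PROOF OF THEOREM 1

Put $Y_\phi=e^{i\omega(\Delta_\phi(x)+t_\phi)}\overline{\psi_\phi}$ and decompose
$$\widehat F-A=(F_x-A)+\Big(\sum_\phi q_\phi Y_\phi-F_x\Big)+\Big(\widehat F-\sum_\phi\pi_\phi Y_\phi\Big)+\sum_\phi(\pi_\phi-q_\phi)Y_\phi .$$
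We bound $\mathcal C_d$ on each term, simultaneously for all $d$.

**Mismatch.** Apply Eq. (6) with parameters $0$ and $1$.

**Attack.** By Cauchy–Schwarz, the unweighted contribution of channel $\phi$ is at most
$$\int|e^{-i\omega d}-1|\,|\psi_\phi|\,|e^{i\omega t_\phi}-1|\,d\nu\le\sqrt{2H_\phi(d)}\,w(t_\phi).$$
That contribution is also an increment of $u\mapsto s_\phi(u-d)-s_\phi(u)$ over an interval of length $|t_\phi|$. As in Anonymous (2026), it is thus at most $|t_\phi|\min\{2L,M|d|\}$. Averaging gives $T(d)$.

**Calibration.** The third term has $\|\cdot\|_{(1)}$-norm at most $\sum_\phi\pi_\phi\|\widehat\psi_\phi-\psi_\phi\|_{(1)}$, which does not involve the attack. Given $\pi$, this sum has mean at most $n^{-1/2}$. Replacing one calibration image changes it by at most $2/n$. By McDiarmid's inequality, it is at most $\eta_{n,1}$ with probability at least $1-\alpha$.

**Sampling.** Condition on the calibration sample and the attack. The last term is an average of $m$ iid centered vectors $V_i$ in the Hilbert space with norm $\|\cdot\|_{(\theta)}$. They satisfy
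$$\mathbb E\|V_i\|_{(\theta)}^2\le\int\frac{A}{(1-\theta)A+\theta}\,d\nu\le1,\qquad\|V_i\|_{(\theta)}\le b:=2/\sqrt\theta .$$
We claim that their average has norm at most $\varepsilon_m$ with probability at least $1-\beta$. If $\theta=1$, this follows from McDiarmid's inequality as above.

Otherwise let $s=\sqrt{2\log(1/\beta)}$. If $\beta>1/2$, then $s<1.2$, and Chebyshev's inequality bounds the failure probability by $(1+s)^{-2}\le e^{-s^2/2}=\beta$.

For $\beta\le1/2$, we use the following inequality of Pinelis (1994). Independent centered vectors in a separable Hilbert space satisfy, for $r,u>0$,
$$\Pr\Big(\Big\|\sum_iV_i\Big\|\ge r\Big)\le2e^{-ur}\prod_i\mathbb E\big(e^{u\|V_i\|}-u\|V_i\|\big).$$
For $u<3/b$, each factor is at most $\exp\{u^2/(2(1-bu/3))\}$. Optimizing in $u$ shows that, with probability at least $1-2e^{-\ell}=1-\beta$, the average has norm at most
$$\sqrt{\frac{2\ell}m}+\frac{b\ell}{3m}=\frac{\sqrt{2\ell}+\sqrt2/3}{\sqrt m}\le\varepsilon_m .$$
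The last step uses $\sqrt{2\ell}\le s+\frac12$ for $\beta\le1/2$.

Equations (6) and (7) now give Eq. (4). For full-bank inference, the sampling term is zero. $\square$

### A.4 AVERAGING OVER THE IMAGE

**Lemma 1.** *For bounded measurable complex functions $u_\phi$,*
$$\operatorname{Var}\Big(\sum_\phi\pi_\phi u_\phi(\Delta_\phi(X))\Big)\le\gamma V,$$
*where $V$ is the variance of $u_\phi(\Delta_\phi(X))$ over independent $\phi\sim q$ and $X$.*

*Proof.* Let $V_0$ be the variance on the left when $\pi=q$. The definition of $\lambda$, applied to real and imaginary parts, gives $V_0\le\lambda V$. For sampled inference, conditioning on $X$ shows that the variance equals $V_0+(V-V_0)/m\le\gamma V$. $\square$

Let $E=\sum_\phi\pi_\phi e^{i\omega\Delta_\phi(X)}\overline{\psi_\phi}-A$. It is centered, and Lemma 1 gives $\mathbb E|E(\omega)|^2\le\gamma(A-A^2)$. Dividing by $A$ and integrating yields
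$$\mathbb E\|E\|_{(0)}^2\le\gamma(1-g). \tag{8}$$
The case $\pi=q$, together with $A\le1$, proves Eq. (2).

### A.5 UNIFORM CONTROL BY THE MARGIN

We use the elementary bound, valid on any unit interval $I$,
$$\sup_Iu^2\le2\int_I(u^2+u'^2). \tag{9}$$

**Lemma 2.** *Let $S_0$ be the function $S$ for a random test image with all $t_\phi=0$. Then*
$$\xi=\sup_{d\ne0}\frac{|S_0(d)-S_0(0)+H(d)|}{\sqrt{H(d)}}\qquad\text{satisfies}\qquad\mathbb E\xi^2\le C\,\Gamma .$$

*Proof.* For bounded $u$, define
$$\mathcal R[u]=\frac1n\sum_{j}\sum_\phi\pi_\phi\Big\{u\big(\Delta_\phi(X)-\Delta_\phi(X_j)\big)-\int u\big(\Delta_\phi(X)-z\big)\,dP_\phi(z)\Big\},$$
and put $R(d)=\mathcal R[k(\cdot-d)]$. Then
$$S_0(d)-S_0(0)+H(d)=\mathcal C_d(E)+R(d)-R(0).$$
By Eqs. (6) and (8), it suffices to prove that $\zeta=\sup_{d\ne0}|R(d)-R(0)|/\sqrt{H(d)}$ satisfies
$$\mathbb E\zeta^2\le\frac{C\gamma(1-g)}{ng^2}. \tag{10}$$

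Given $(X,\pi)$, the $n$ summands of $\mathcal R[u]$ are iid and centered. Given $X$, Lemma 1 applies to each summand, with $X_j$ as the random image. Therefore
$$\mathbb E|\mathcal R[u]|^2\le\frac\gamma n\,\mathbb E\operatorname{Var}\big(u(Z)\mid X,\phi\big)\le\frac\gamma n\,\mathbb E|u(Z)|^2. \tag{11}$$

**The case $g\ge1/2$.** For $u(z)=e^{i\omega z}$, the middle expression in Eq. (11) equals $\gamma(1-A(\omega))/n$. Integrating in $\omega$ and applying Eq. (6) with $\theta=1$ gives
$$\mathbb E\sup_{d\ne0}\frac{|R(d)-R(0)|^2}{w(d)^2}\le\frac{\gamma(1-g)}n .$$
Proposition 1(a) gives $w^2\le CH$, so Eq. (10) follows.

**The case $g<1/2$.** For $l=0,1,2$ we have $(k^{(l)})^2\le Ck$. Hence Eq. (11) gives $\mathbb ER^{(l)}(d)^2\le C\gamma G(d)/n$. By Eq. (9),
$$\mathbb E\sup_I(R^2+R'^2)\le\frac{C\gamma}n\int_IG\le\frac{C\gamma g}n. \tag{12}$$
Let $I$ range over the intervals $[j,j+1]$, $j\in\mathbb Z$, that are disjoint from $(-1,1)$. Put $u_I=\min_IH$. Proposition 1(a) gives
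$$\zeta^2\le\frac C{g^3}\sup_{[-1,1]}(R^2+R'^2)+2\sum_I\frac{\sup_IR^2}{u_I}.$$
The first term has expectation at most $C\gamma/(ng^2)$.

For the second, take any finite family of these intervals whose indices $j$ have the same parity. Choose a minimizer of $H$ in each. These points, together with zero, are 1-separated. If the family is ordered by increasing $u_I$, Proposition 1(a) shows that its $J$th member satisfies
$$\frac1{u_I}\le\frac2g+\frac{512}{J^2g^3}.$$
Using $\int_{\mathbb R}G=\sqrt{2\pi}$ and $\int_IG\le g$, and summing over both parities,
$$\sum_I\frac1{u_I}\int_IG\le\frac{2\sqrt{2\pi}}g+\frac{1024}{g^2}\sum_{J\ge1}J^{-2}\le\frac C{g^2}.$$
Together with Eq. (12) and $1-g>1/2$, this proves Eq. (10). $\square$

### A.6 PROOF OF THEOREM 2

Let $U=\sum_\phi\pi_\phi w(t_\phi)$. The views are independent of the attack, so $\mathbb EU=\bar\tau$. Since $|\widehat\psi_\phi|\le1$, the attack changes $\widehat F$ by at most $U$ in $\|\cdot\|_{(1)}$. Equations (6) and (7) give
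$$H(\widehat d)\le\xi\sqrt{H(\widehat d)}+w(\widehat d)U+\rho,$$
and hence $H(\widehat d)\le\xi^2+2w(\widehat d)U+2\rho$. Lemma 2 and $w\le\sqrt2$ give the bound in expectation. Markov's inequality for $\xi^2$ and for $U$ gives Eq. (5). $\square$

### A.7 PROOF OF THEOREM 3(a)

**Local radius.** Proposition 1(b) gives $\Gamma\le16\gamma_n\sigma^2/\kappa^2$, and $\bar\tau\le\tau$. On the event in Eq. (5),
$$\frac1\kappa\min\Big\{1,\frac{\widehat d^{\,2}}{\kappa^2}\Big\}\le C_\delta\Big(\frac{\gamma_n\sigma^2}{\kappa^2}+\tau\min\{1,|\widehat d|\}\Big).$$
The right side is at most $C_\delta\Lambda/\kappa$. For small $\Lambda$ this forces $|\widehat d|<\kappa$. Thus
$$\widehat d^{\,2}\le C_\delta\big(\sigma^2\kappa\gamma_n+\kappa^3\tau\min\{1,|\widehat d|\}\big),$$
which gives $|\widehat d|\le C_\delta r_{\rm loc}$.

**Global radius.** Let $Q$ give mass $\pi_\phi/n$ to each pair $(z,t)=(\Delta_\phi(X)-\Delta_\phi(X_j),t_\phi)$, so that $S(d)=\int k(z+t-d)\,dQ$. Put $\widehat\sigma^2=\int z^2dQ$, $\widehat\tau=\int|t|\,dQ$ and $a=\widehat\sigma+\widehat\tau$. By Markov's inequality, $\widehat\sigma^2\le4\sigma^2/\delta$ and $\widehat\tau\le2\tau/\delta$ with probability at least $1-\delta$.

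At least half the mass of $z+t$ lies in $[-2a,2a]$. This set is covered by at most $1+2a$ intervals of length two. Evaluating $S$ at the midpoint of the heaviest gives $S(\widehat d)\ge1/(4+8a)$.

The equation $S'(\widehat d)=0$ is the mean-shift identity (Fukunaga & Hostetler, 1975):
$$\widehat d\,S(\widehat d)=\int(z+t)\,k(z+t-\widehat d)\,dQ.$$
By Cauchy–Schwarz and $k^2\le k\le1$,
$$|\widehat d|\le\frac{\widehat\sigma}{\sqrt{S(\widehat d)}}+\frac{\widehat\tau}{S(\widehat d)}\le C_\delta\big(\sigma\sqrt{\kappa+\tau}+\tau(\kappa+\tau)\big).$$
Since $\sigma\sqrt\tau\le\sigma+\kappa\tau$, this is at most $C_\delta r_{\rm glob}$. $\square$

## B PROOFS OF THE LOWER BOUNDS

### B.1 BUILDING INSTANCES

Any joint law of shifts and attack shifts can be realized. Take images in $\mathbb R^{1+K}$, let $f$ read coordinate zero, and let transformation $\phi$ add coordinate $\phi$ to coordinate zero. The attack adds $t_\phi$ to coordinate $\phi$.

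We specify one or two *types*, each with a shift law and a total weight. Each type is split into $N$ channels of equal weight. All channels are independent and are attacked independently, so $\lambda\le1/N$. By Eq. (2), mismatch is negligible for large $N$. We use two inference modes.

- **Sampled (Appendix B.2).** Take $m=\lceil2/\gamma\rceil\in[2/\gamma,3/\gamma]$ and no attack. For large $N$ the noise index is at most $\gamma$. A channel is drawn twice with probability at most $m^2/N$. At an arbitrarily small cost in probability, we may thus treat the views, with their calibration samples, as iid.
- **Full bank (Appendix B.3).** Here $\mathbb E\sup_d|S(d)-\mathbb ES(d)|\le\mathbb E\|\widehat F-\mathbb E\widehat F\|_{(1)}\le N^{-1/2}$. If $\sup_{|d|\le r}\mathbb ES(d)<\sup_d\mathbb ES(d)$, then $|\widehat d|>r$ with probability tending to one as $N\to\infty$.

The *background* type has law $\mathcal N(0,\sigma^2/2)$. Its expected agreement is
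$$B(d)=(1+\sigma^2)^{-1/2}e^{-d^2/(2(1+\sigma^2))},\qquad B\le1/\kappa,\qquad|B'(d)|\le|d|/\kappa^3. \tag{13}$$
Steps 2–6 combine it with one *special* type.

We choose a large constant $C_1$, then a small constant $\epsilon$, then a large constant $C_0$. All three are absolute. Recall that $\sigma=\kappa$ when $\kappa>1$, and that $\gamma_n\le2\gamma$ when $n\ge\kappa^2$.

### B.2 ERRORS CAUSED BY SAMPLING AND CALIBRATION

**Step 1: if $\kappa^3\gamma_n\le C_0$, the error is at least $c\sigma\sqrt{\kappa\gamma_n}$ with probability at least $c$, for any $n$.**

Write $S=m^{-1}\sum_iY_i$. The $Y_i$ are iid copies of $Y(d)=n^{-1}\sum_jk(\Delta-\Delta_j-d)$, where $\Delta$ is the test shift of a view and the $\Delta_j$ are its calibration shifts. Because $S'(\widehat d)=0$,
$$|\widehat d|\ge\min\Big\{1,\ |S'(0)|\big/\sup_{[-1,1]}|S''|\Big\}. \tag{14}$$
By symmetry, $\mathbb EY'(0)=0$. For a type with law $P$ and $s=k*P$,
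$$\mathbb EY^{(l)}(d)^2=\Big(1-\frac1n\Big)\mathbb E\,s^{(l)}(\Delta-d)^2+\frac1n\mathbb E\,k^{(l)}(\Delta-\Delta_1-d)^2\ \ge\ \mathbb E\,s^{(l)}(\Delta-d)^2. \tag{15}$$

Suppose $0<\sigma\le1$, and use the single type $\mathcal N(0,\sigma^2)$. Then $\mathbb EY'(0)^2\ge c\sigma^2$ and $\mathbb EY'(0)^4\le\mathbb E(\Delta-\Delta_1)^4=12\sigma^4$. The Paley–Zygmund inequality gives $|S'(0)|\ge c\sigma/\sqrt m$ with probability at least $c$. Since $|S''|\le1$, Eq. (14) proves the claim.

Suppose $\sigma>1$. Give weight $\kappa^{-3}/2$ to $\mathcal N(0,1)$ and the rest to $\mathcal N(0,\sigma^2)$. For the first type, Eq. (15) is at most $C$ for $l\le3$, and at least $c$ when $l=1$ and $d=0$. For the second, $|s^{(l)}|\le C\kappa^{-1-l}$ for $l\le3$. The density of $\Delta-\Delta_1$ is then at most $1/\kappa$ everywhere and at least $c/\kappa$ on $[-1,1]$. With $v=\kappa^{-3}+(n\kappa)^{-1}$, averaging over types gives
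$$\mathbb EY'(0)^2\ge cv,\qquad\mathbb EY^{(l)}(d)^2\le Cv\quad(l=1,2,3),\qquad|\mathbb EY''(d)|\le C\kappa^{-3}.$$

We have $|Y'|\le1$ and $mv\ge2/C_0$, so
$$\mathbb ES'(0)^4\le C(v^2/m^2+v/m^3)\le Cv^2/m^2.$$
By Paley–Zygmund, $|S'(0)|\ge c\sqrt{v/m}$ with probability at least $c$. Next, Eq. (9) applied to $S''-\mathbb ES''$ gives
$$\mathbb E\sup_{[-1,1]}|S''|\le C\kappa^{-3}+C\sqrt{v/m}\le C\kappa^{-3},$$
because $v/m\le\kappa^{-3}\gamma_n\le C_0\kappa^{-6}$. Markov's inequality and Eq. (14) show that, with probability at least $c$,
$$|\widehat d|\ge c\kappa^3\sqrt{v/m}\ge c\sigma\sqrt{\kappa\gamma_n}.$$
This proves Theorem 3(c).

**Step 2: the same bound holds if $n\ge\kappa^2$, $\kappa^3\gamma_n>C_0$ and $\kappa\gamma_n\le C_1$.**

Let $D=\epsilon\sqrt{\kappa^3/m}$. For large $C_0$, both $\kappa$ and $n$ are large and $D\ge6$. The special type has weight $1/(2m)$ and law $\frac23\delta_0+\frac13\delta_D$. Its weighted variance is at most $D^2/m\le\epsilon^2C_1\sigma^2\le\sigma^2/2$.

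Exactly one view is special with probability at least $1/4$. Given this, with probability at least $1/6$, its test shift is $D$ and a fraction $\widehat p\ge3/5$ of its calibration shifts are zero. It then contributes
$$m^{-1}\big[\widehat p\,k(d-D)+(1-\widehat p)k(d)\big]$$
to $S(d)$. Since $k(3)<0.012$, the value at $D$ exceeds the supremum over $|d|\le D/2$ by more than $1/(6m)$.

The other $m-1$ views are independent of this one, and form a full bank of independent background channels. Lemma 2 gives $\mathbb E\xi^2\le C/m$ for that bank, because $n\ge\kappa^2$. By Eq. (13), its margin is at most $\epsilon^2/m$ on $[-D,D]$. Its contribution therefore varies on this interval by at most $\epsilon^2/m+2\epsilon\xi/\sqrt m$. For small $\epsilon$, this is below $1/(6m)$ with probability at least $1/2$. On these events, $|\widehat d|>D/2\ge c\sigma\sqrt{\kappa\gamma_n}$.

**Step 3: if $n\ge\kappa^2$ and $\kappa\gamma_n\ge C_1/2$, the error is at least $\sigma\sqrt\kappa/10$ with probability at least $c$.**

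Here $\kappa\ge C_1/4$ is large. Put $D=\kappa^{3/2}/5$ and $p=25m/\kappa\le300/C_1\le1/2$. The special type has weight $1/(2m)$ and law $(1-p)\mathcal N(0,\sigma^2/2)+p\,\delta_{-D}$. The average variance is at most $\sigma^2/2+pD^2/(2m)=\sigma^2$.

Condition on exactly one special view, and consider three events.

1. Its test shift satisfies $|\Delta|\le\sigma$. This has probability at least $0.4$ and is independent of calibration.
2. At least a fraction $p/2$ of its calibration shifts equal $-D$. By Chebyshev's inequality, this fails with probability at most $4/(np)\le1/4$.
3. The Gaussian calibration shifts of all views together contribute at most $10/\kappa$ to $S(d)$, for every $d$.

For a sample of $n$ background shifts, the Fourier representation gives
$$\mathbb E\sup_u\frac1n\sum_jk(u-\Delta_j)\le\frac{\sqrt2}\kappa+\frac1{\sqrt n}\le\frac{2.5}\kappa .$$
Omitting some of the terms only decreases this sum. So the third event fails with probability at most $1/4$.

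On all three events, $S(\Delta+D)\ge p/(2m)=12.5/\kappa$. For $|d|\le D/2$, we have $S(d)\le10/\kappa+k(D/2-\kappa)\le11/\kappa$, since $\kappa$ is large. Hence $|\widehat d|>D/2$.

### B.3 ERRORS CAUSED BY THE ATTACK

Assume $\tau>0$.

**Step 4: the error can be at least $\min\{1,2\kappa^3\tau\}/10$.**

The special type has law $\delta_0$ and weight $z=\kappa^{-3}/2$. Shift it by $t=\min\{1,\tau/z\}$, which costs at most $\tau$. Then $\mathbb ES(d)=(1-z)B(d)+zk(t-d)$. For $|d|\le t/10$, its derivative is at least
$$\kappa^{-3}t\,\big(0.45\,k(1.1)-0.1\big)>0.$$
Thus $\mathbb ES$ has no maximizer in this interval.

**Step 5: an attack that promotes a second mode.**

The special type has weight $z\le1/2$ and law $\frac23\delta_0+\frac13\delta_D$, with $D\ge6$. Whenever a special channel has test shift zero, add an independent attack shift uniform on $[-50,50]$. This costs at most $50z$. The special contribution to $\mathbb ES(d)$ is
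$$z\big[\tfrac29k(d-D)+\tfrac19k(d)+e(d)\big],\qquad0\le e(d)\le\sqrt{2\pi}/100 .$$
Its value at $D$ exceeds its supremum over $|d|\le D/2$ by at least $z/20$. By Eq. (13), the background loses at most $\min\{D^2/(2\kappa^3),1/\kappa\}$. So the error exceeds $D/2$ whenever this loss is below $z/20$. We make two choices.

*(i) Suppose $\kappa^3\tau>C_0$ and $\kappa\tau\le C_1$.* Then $\kappa^2>C_0/C_1$ is large. Take $z=\tau/50$ and $D^2=\kappa^3z/20$. For large $C_0$ we have $z\le1/2$, $D\ge6$ and $zD^2\le C_1^2\kappa\le\sigma^2/2$. The loss is at most $z/40$, so the error is at least $c\sqrt{\kappa^3\tau}$.

*(ii) Suppose $\kappa\tau\ge C_1/2$ and $\kappa\ge80$.* Take $z=40/\kappa$ and $D=\kappa^{3/2}/5$. The cost is at most $2000/\kappa\le\tau$ when $C_1\ge4000$. The weighted special variance is $\frac29zD^2\le\sigma^2/2$. The loss is at most $1/\kappa<z/20$, so the error is at least $\sigma\sqrt\kappa/10$.

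**Step 6: an attack that creates a distant mode.**

Let $b=\min\{1/\kappa,\sqrt{2\pi}/\tau\}$, so that $1/b\ge(\kappa+\tau)/4$. We show that if $\tau/b\ge18$, the error can be at least $\tau/(12b)\ge c\tau(\kappa+\tau)$.

If $3b\ge1$, use only channels with law $\delta_0$ and shift them all by $\tau$. The error is $\tau\ge\tau/(3b)$.

Otherwise, give the special type law $\delta_0$ and weight $3b$, and shift it by $D=\tau/(6b)\ge3$. Add to each background channel an independent shift uniform on $[-\tau/2,\tau/2]$. The total cost is at most $\tau$, and the background contributes at most $b$ to $\mathbb ES$. For $|d|\le D/2$,
$$\mathbb ES(d)\le b+3b\,k(3/2)<2b,\qquad\text{while}\qquad\mathbb ES(D)\ge3b .$$
The error therefore exceeds $D/2$.

### B.4 PROOF OF THEOREM 3(b)

Each radius is a sum of two terms. It suffices to attain each term, up to a constant, on some instance.

Suppose $\Lambda\le C_1$. Steps 1 and 2 give the first term of $r_{\rm loc}$. Step 4 gives the second when $\kappa^3\tau\le C_0$, and Step 5(i) gives it otherwise.

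Suppose $\Lambda>C_1$. If $\kappa\gamma_n\ge C_1/2$, Step 3 gives the term $\sigma\sqrt\kappa$, which is at least one. Either Step 6 gives the other term of $r_{\rm glob}$, or $\tau(\kappa+\tau)<72$ and that term is dominated.

In the remaining case $\kappa\tau\ge C_1/2$, so Step 6 gives $\tau(\kappa+\tau)$. If $\kappa\ge80$, Step 5(ii) gives $\sigma\sqrt\kappa$. If $\kappa<80$, then $\tau\ge1$ and $\sigma\sqrt\kappa\le80^{3/2}$ is dominated. $\square$

### B.5 PROOF OF COROLLARY 1

(a) This is the standard two-point argument. Use a full bank of $\lceil1/\gamma\rceil$ independent, equally weighted $\mathcal N(0,\sigma^2)$ channels. The data laws for $y^*=0$ and $y^*=\sigma\sqrt\gamma/2$ have Kullback–Leibler divergence at most $1/4$. This gives the term $\sigma\sqrt\gamma$. The targets $y^*=\pm\tau$ with attacks $t_\phi\equiv\mp\tau$ produce identical data, which gives the term $\tau$.

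(b) With $h=1\ge\sigma+\tau$, we have $\kappa=1$, $\gamma_n\le2\gamma$ and $r_{\rm loc}\le\sqrt2\,r_*$. This settles the case $\Lambda\le c_\delta$. Otherwise $\gamma\ge c_\delta/4$ or $\tau\ge c_\delta/2\ge c_\delta\sigma/2$. In both cases $r_{\rm glob}\le\sigma+2\tau\le C_\delta r_*$.

(c) If $\Lambda\le C_1$, then $\kappa\tau\le C_1$. Hence $\min\{\kappa^3\tau,\sqrt{\kappa^3\tau}\}\ge c\kappa^2\tau$ and $\sigma+\tau\le C\kappa$, so $r_{\rm loc}\ge c\sqrt{\sigma+\tau}\,r_*$. If $\Lambda>C_1$, then $r_{\rm glob}\ge\sigma^{3/2}+\tau^{3/2}\ge c\sqrt{\sigma+\tau}\,r_*$. Theorem 3(b) completes the proof. $\square$
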